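# Mobility-Aware Content Placement to Within a Constant Gap over a Gaussian Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a mobile device-to-device (D2D) caching network, memories are filled before anyone knows which users will meet. Independent caches maximize content diversity, whereas correlated caches let neighbors beamform. We study the smallest average data load of the base station over all placements, including nonlinear codes that mix contents. The requester receives long blocks from randomly drawn neighbors over a single-antenna Gaussian multiple access channel, without feedback or relaying. When neighbors choose their codewords without coordination, a convex program with two variables per content gives this load within 2.3 bits per channel use. This holds for every popularity, every memory size, and every distribution of the number of neighbors and their gains. If the gains are phase aligned and constant during a delivery, the same placement is within 11 bits of the best fully coordinated scheme. For a fixed number of uncoordinated neighbors with equal aligned gains and SNR at least −6 dB, the load is determined exactly.

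**Index Terms**

D2D caching, mobility, content placement, distributed beamforming, multiple access channel, memory–load tradeoff

# I. Introduction

Caching at mobile devices moves video traffic from a base station (BS) to short D2D links. A standard design encodes each content with a maximum distance separable (MDS) code and decides how many packets of it each device keeps [1]–[4]. Song and Choi [1] modeled mobility through a random number of neighbors and their length of stay. They optimized one user's cache against a given distribution of the other caches, under two fixed-rate multiple access rules, and noted that the real goal is to optimize all caches jointly.

A joint optimization should also question the code and the access rule. Distinct MDS packets give uncorrelated signals, whose powers add. Identical packets give signals whose amplitudes can add, but they waste memory. This tradeoff has been optimized within particular caching schemes [5], [6]. Its information-theoretic counterpart is the multiple access diamond channel, whose capacity is known in certain parameter ranges [7], [8]. For related Gaussian diamond networks, a constant gap is known in the symmetric case [9], and a gap logarithmic in the number of relays is known in general [10].

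These capacity results concern one message and a network that is known when the relays are loaded. In mobile caching, one placement must serve every group that may form, all contents share each memory, and the requester is itself a cache. The first difference alone can change the load by an unbounded amount (Corollary 1).

The contributions of this paper are as follows.

- For uncoordinated delivery, we find the optimal load within 2.3 bits per channel use. The number of neighbors, their arrivals and departures, and their gains may have any distribution that is independent of the users' identities.
- For aligned gains that are constant during a delivery, the same uncoordinated scheme is within 11 bits of any scheme whose transmitters know all identities and gains.
- For $n$ uncoordinated neighbors with equal aligned gains and SNR $P\ge 2(n-1)/(n+1)^2$, we find the exact load for all memory sizes and popularities.

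All three converses allow arbitrary coding across contents. The main new step extends the multilevel diversity argument of [11] by revealing contents at stopping times of a random walk.

Section II gives the model and Section III the placement. Section IV proves the constant gaps, and Section V treats equal SNRs. Numerical values and conclusions are in Sections VI and VII.

## II. System Model

Logarithms are natural, and integer rounding of message sizes is ignored. A delivery lasts $N$ channel uses. **All entropies and mutual informations are divided by $N$.**

### *A. D2D Caching*

The library $W=(W_1,\dots,W_F)$ consists of independent uniform contents of $NL$ nats each. Content $i$ is requested with probability $f_i>0$. Each user has an independent label $J$, uniform on $[0,1]$, and stores $Z=\phi(J,W)$. The map $\phi$ is arbitrary and takes at most $e^{NM}$ values, where $M>0$.

Labels model sampling from a large population. A jointly designed placement for finitely many users is covered by letting the label select a user. Our lower bounds then lose at most $L$ times the probability that a user is selected twice.

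### *B. D2D Communication*

The requester is user $0$, its neighbors are $1,\dots,n$, and $\mathbf J=(J_0,\dots,J_n)$. The requester observes

$$Y_t=\sum_{k=1}^n g_{k,t}X_{k,t}+\eta_t,\qquad t=1,\dots,N, \tag{1}$$

where the $\eta_t$ are i.i.d. $\mathcal{CN}(0,1)$. The delivery is divided into a fixed number of equal slots, and $\langle\cdot\rangle$ denotes the average over slots. Within each slot, the gains are constant and every codeword has power at most one. The *state* $\sigma$ consists of $n$ and all gains.

We consider two kinds of delivery for a request $i$.

- *Uncoordinated:* $X_k=x_i(J_k,Z_k)$. Any phase correction, power control or scheduling is regarded as part of the gains.
- *Coordinated:* $X_k=x_{i,k}(Z_k,\mathbf J,\sigma)$.

Afterwards, the BS sends a prefix-free message that may depend on everything, including $Y$. The requester decodes $W_i$ from this message and $(Y,Z_0,\mathbf J,\sigma)$.

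### *C. User Mobility*

The state is independent of the labels, the library and the request. Its distribution is otherwise arbitrary, and only this distribution is known at placement time. A neighbor has gain zero in the slots before it arrives and after it leaves.

The geometry of [1], with a Poisson number of neighbors in a disk, path loss and Rayleigh fading, is one example. We replace the fixed-rate decoding rule of [1] by the channel (1) itself.

The gains are called *static and aligned* if $g_{k,t}=g_k\ge0$ for all $t$. Alignment requires each neighbor to cancel its own channel phase.

## III. Problem Formulation

The average data load $\bar D$ is the expected length of the BS message in nats, divided by $N$. Let $D_u$ and $D_c$ be the infima of the limiting loads of uncoordinated and coordinated schemes whose error probability vanishes as $N\to\infty$. Clearly $D_c\le D_u$.

For a given scheme, request $i$ and state $\sigma$, put $I_i(\sigma)=I(W_i;\mathbf J,Z_0,Y)\in[0,L]$. Fano's inequality gives

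$$\bar D\ge\sum_i f_i\,\mathbb E[L-I_i(\sigma)]-o(1). \tag{2}$$

Our placement assigns a common Gaussian codeword to each content. Every user quantizes it with its own codebook at rate $c+b$, and later transmits the quantization point. The part $b$ creates correlation $\rho=1-e^{-b}$ between users, and the part $c$ provides diversity.

For $S\subseteq\{1,\dots,n\}$, define in each slot

$$\Sigma_S=\sum_{k\notin S}|g_k|^2,\qquad G_S=\sum_{k\notin S}g_k,$$

where $k$ ranges over the neighbors.

***Lemma** 1:* If $c_i,b_i\ge0$ and $\sum_i(c_i+b_i)\le M$, then $D_u\le\sum_i f_i\,\mathbb E(L-R_\sigma(c_i,b_i))^+$, where

$$R_\sigma(c,b)=\min_S\Big\{(|S|+1)c+\Big\langle\log\big[(1+|S|\rho)(e^b+\Sigma_S)+\rho|G_S|^2\big]\Big\rangle\Big\}. \tag{3}$$

*Proof:* See Appendix A. □

The rate (3) has the form known from Marton coding and distributed decode–forward [8], [12]. Lemma 1 obtains it for all groups from one placement.

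Define

$$\Lambda_\sigma(S,b)=\big\langle\log\big(1+\Sigma_S+(1-e^{-b})|G_S|^2\big)\big\rangle .$$

This is concave in $b$ and no larger than the logarithmic term in (3). Hence the value of the following convex program is achievable:

$$\mathbf{P1}:\quad D_Q=\min_{c_i,b_i\ge0}\ \sum_i f_i\,\mathbb E\Big(L-\min_S\big\{(|S|+1)c_i+\Lambda_\sigma(S,b_i)\big\}\Big)^+$$

$$\text{s.t. }\sum_i(c_i+b_i)\le M .$$

For static and aligned gains, it suffices to let $S$ consist of the $k$ strongest neighbors, for $0\le k\le n$.

## IV. Constant-Gap Optimality

The converse gives the requester side information that removes most of the beamforming gain. It then charges that side information to the memory. Here *side information* means the output of a channel with input $W$, and separately generated pieces are conditionally independent given $W$.

Let $\mathbf Z_s$ denote the labels and caches of $s$ new users. Suppose that side information $K$ includes the contents in a set $\mathcal A$, which we call *revealed*. Define

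$$\varphi(s)=I(W;K,\mathbf Z_s)-|\mathcal A|L,\qquad \Phi=\varphi(s)/s .$$

We call $s\ge1$ the *level* and $\Phi$ the *potential*. At level one with no side information, $\Phi\le M$.

***Lemma** 2:* The potential is nonnegative and changes as follows.

1. An *up step* $s\to s+1$ does not increase it. If $s\ge2r$ for a positive integer $r$, the step decreases it by at least $(2\varphi(r)-\varphi(2r))\big(\frac1s-\frac1{s+1}\big)$.
2. A *random step*, to $s\pm1$ with probability $(s\pm1)/(2s)$, does not increase its expectation.
3. Revealing a new content $W_i$ decreases it by $I(W_i;K,\mathbf Z_s)/s$.
4. Adding side information $T$ increases it by $I(W;T|K,\mathbf Z_s)/s$.

*Proof:* See Appendix B. □

The argument of [11] uses up steps and revelations only. The random step is that of the discrete Bessel walk [13]. It allows a return to low levels after side information has been added cheaply at a high level.

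Under coordination, the beamformed signal changes with the group. The next lemma finds one piece of side information that handles all such signals. It is an approximate version of the Gács–Körner common part [14] of two groups of $r$ caches.

***Lemma** 3:* Consider coordinated delivery with static and aligned gains. For any $K$ and any integer $r\ge1$, there is side information $T$ such that

$$I(W;T|K)\le2\big(2\varphi(r)-\varphi(2r)\big) \tag{4}$$

and, for all $i$, $\sigma$ and $S$,

$$I_i(\sigma)\le I(W_i;K,T,\mathbf Z_{|S|+1})+\log\big[3.17\,(1+6\Sigma_S+3G_S^2/r)\big]. \tag{5}$$

*Proof:* See Appendix C. □

Let $\Delta_i(s,b)$ be the supremum of $(I_i(\sigma)-\Lambda_\sigma(S,b))^+$ over all states and all $S$ with $|S|+1=s$. An empty supremum is zero.

*Proposition 1:* Let $\nu_1,\dots,\nu_F$ be finitely supported nonnegative measures on the positive integers with $\sum_s s\nu_i(s)\le1$. Put $w_i=\sum_s\nu_i(s)$. Then

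$$\sum_i\sum_s\nu_i(s)\,\Delta_i(s,zw_i)\le M+\delta\sum_i w_i \tag{6}$$

holds in each of the following cases:

(a) uncoordinated delivery, with $z=3/5$ and $\delta=\log(8/3)$;

(b) coordinated delivery and static and aligned gains, with $z=1$ and $\delta=\log700$.

*Proof:* See Appendix D. □

*Theorem 1:* For all $F$, $L$, $M$, $\{f_i\}$ and every state distribution,

$$D_Q-1.59\le D_u\le D_Q .$$

If the gains are static and aligned, then also

$$D_Q-7.56\le D_c\le D_Q .$$

These gaps, given in nats, are below 2.3 bits and 11 bits respectively.

*Proof:* See Appendix E. □

The theorem does not follow from bounds applied to each state separately, because uncertainty about the state has an unbounded cost.

*Corollary 1:* For every integer $L\ge3$, there is an instance with static and aligned gains in which $D_c\ge\frac12\log L-9$, although load at most $3$ is achievable if the state is known before placement.

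*Proof:* Take $F=M=1$ and two equally likely states. The first has $L-1$ neighbors with $g_k^2=e^L$. The second has $n=\lceil e^L\rceil$ neighbors with $g_k^2=1/n$.

In the first state, $(c,b)=(1,0)$ gives load zero. In the second, take $c=b=1/2$. If $|S|\ge n/2$, then $(|S|+1)c\ge L$. Otherwise $G_S^2\ge e^L/4$. The load is therefore at most $\log(4/\rho)<3$.

A common choice of $(c,b)$ in **P1** leaves at least $Lb$ in the first state, by taking $S$ full. It leaves at least $-1-\log2-\log(b+e^{-L})$ in the second, by taking $S$ empty. Applying $x-\log x\ge1$ with $x=L(b+e^{-L})$ gives $2D_Q\ge\log L-1-\log2$. Theorem 1 completes the proof. □

## V. Equal-SNR Regime

Suppose now that $n\ge1$ is fixed and all gains equal $\sqrt P>0$, as under admission control and channel inversion. An exact converse needs a sharp relation between the information carried by a sum and the dependence among its terms. The bound in [8] is not shown to be tight at small positive correlations, which are the ones that occur here. We use the following lemma.

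***Lemma** 4:* Let $V\in\mathbb C^N$ be a bounded function of $(W,K)$. Let $\mathbf Y$ be the path $Y(u)=uV+B(u)$, $0\le u\le1$, where $B$ is an independent complex Brownian motion with $B(1)\sim\mathcal{CN}(0,\mathbf I)$. Suppose that $I(W;\mathbf Y|K)\ge\log(1+Q)$ with $Q>0$.

For each $t\in(0,1]$, there is a function $\Gamma$ of $(K,\mathbf Y)$ that has law $\mathcal{CN}(0,\mathbf I)$, is independent of $K$, and satisfies

$$I(W;\Gamma|K)\le\log(1+tQ),\qquad \frac1N\operatorname{Re}\mathbb E[V^*\Gamma]\ge Q\sqrt{\frac t{1+tQ}} .$$

*Proof:* See Appendix F. □

Lemma 4 is a variant of the information-constrained Talagrand inequality [15] that remains useful for discrete inputs. Its proof draws on the stochastic method of [16] and the single-crossing idea of [17]. Links between integrated estimation error and entropic transport are also studied in [18].

Put $m=n+1$ and $\bar\rho=(n-1)/(2n)$, and define

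$$\Pi(\rho)=nP(1-\rho)(1+n\rho),\qquad A(\rho)=\log(1+\Pi(\rho)),$$

$$\Theta(\rho)=-n\log(1-\rho)-\log(1+n\rho),$$

$$\kappa(R)=\min_{0\le\rho\le\bar\rho}\ \max\Big\{R-A(\rho),\ \frac{R+\Theta(\rho)}m\Big\}.$$

*Theorem 2:* In the equal-SNR regime, let $P\ge2(n-1)/(n+1)^2$. This holds for every $n$ if $P\ge1/4$. Then, for all $F$, $L$, $M$ and $\{f_i\}$,

$$D_u=\min\Big\{\sum_i f_i(L-R_i):\ 0\le R_i\le L,\ \ \sum_i\kappa(R_i)\le M\Big\}.$$

*Proof:* See Appendix G. □

Thus $\kappa(R)$ is exactly the memory needed to offload $R$ nats per channel use of a content, and mixing contents gains nothing in this regime.

The function $\kappa$ is convex with slopes in $[1/m,1]$. Hence there is a threshold $\theta$ such that contents with $f_i>\theta$ are offloaded completely and contents with $f_i<\theta/m$ are not stored. For large $L$, a completely offloaded content occupies $L-\log(1+m^2P/4)$. As in the high mobility solution of [1], a user stores only what its neighbors cannot deliver.

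*Corollary 2:* In the equal-SNR regime, let $F=M=1$, $L=n$ and $P=2/n$. For large $n$, $L-D_u\ge1+\log(1+n/2)$. Neighbors with pairwise independent caches, such as distinct MDS packets, allow at most $1+\log3$ to be offloaded, even with coordination.

*Proof:* For large $n$ we have $A(\bar\rho)+\Theta(\bar\rho)\le n$, so $\kappa(1+A(\bar\rho))\le1$. This gives the first claim. Pairwise independent caches produce uncorrelated codewords, so the channel carries at most $\log(1+nP)=\log3$. The requester's own cache adds at most $1$. □

## VI. Numerical Results

The table evaluates Theorem 2 for one long content at $P=0$ dB, in bits per channel use. The middle columns give the amount offloaded beyond the requester's own memory. The last column gives the memory $(A(\bar\rho)+\Theta(\bar\rho))/n$ from which the optimal value is attained.

| $n$ | Upper bound for pairwise independent caches | Optimum for uncoordinated delivery | Memory needed |
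|---|---|---|---|
| 3 | 2.00 | 2.32 | 1.03 |
| 9 | 3.32 | 4.70 | 1.11 |
| 29 | 4.91 | 7.82 | 1.09 |
| 99 | 6.64 | 11.29 | 1.04 |

In these examples, about one stored bit per channel use yields all the beamforming gain available without coordination.

## VII. Conclusion

Two parameters per content suffice to approach the best placement within a constant additive gap. This holds for uncoordinated delivery under any state distribution, and for coordinated delivery when the gains are static and aligned. For a fixed number of uncoordinated neighbors with equal aligned gains and SNR at least −6 dB, the same family of placements is exactly optimal.

Additive gaps say little when the offloaded rate is small. The exact load at very low SNR, or with coordination, is not determined here.

# Appendix A

## Proof of Lemma 1

The claimed load is continuous in $(c_i,b_i)$ and under scaling of the gains, by bounded convergence. We may therefore assume $c_i>0$ and allow power $1+\epsilon$. Contents are treated separately, so we drop $i$ and put $C=c+b$.

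Let $p$ denote densities in the following model. The vector $U$ is $\mathcal{CN}(0,\rho\mathbf I)$. Given $U$, the vectors $X_0,\dots,X_n$ are independent $\mathcal{CN}(U,(1-\rho)\mathbf I)$. The output $Y$ follows (1). Note that $I(U;X_k)=b<C$.

*Placement.* For each value $w$ of the content, draw $U(w)$ and a string of fair bits, its hash. The label of user $k$ seeds $e^{NC}$ independent codewords $x_k(z)\sim\mathcal{CN}(0,\mathbf I)$. Independently for each $w$, it also seeds an index $z_k(w)$, chosen with probability proportional to

$$p(x_k(z)|U(w))/p(x_k(z)).$$

This is the likelihood encoder of [19]. Let $\pi_k(w)$ be the average of these ratios over $z$. The user stores the index of the true content and transmits that codeword, staying silent if it violates the power limit.

*Delivery.* Fix a state. For each $S$, put $S_0=S\cup\{0\}$ and

$$\imath_S(x,y)=\frac1N\log\frac{p(y|x)\prod_{k\in S_0}p(x_k)}{p(x_{S_0},y)} .$$

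The variance of an entry of $U$ given $X_{S_0}$ is $\rho(1-\rho)/(1+|S|\rho)$. Hence the mean of $\imath_S$ under $p$ is

$$\mu_S=\Big\langle\log\Big(1+(1-\rho)\Sigma_S+\frac{\rho(1-\rho)}{1+|S|\rho}|G_S|^2\Big)\Big\rangle-|S|b+\log(1+|S|\rho),$$

and $R_\sigma=\min_S(|S_0|C+\mu_S)$.

The BS sends $N((L-R_\sigma)^++2\epsilon)$ nats of the hash. The decoder looks for a unique $w'$ such that:

- it matches the hash and the requester's own index;
- $\pi_k(w')\ge1/2$ for all $k$;
- its codewords satisfy $\imath_S\ge\mu_S-\epsilon$ for all $S$.

*The true value.* Let $w$ be the true value. The soft-covering lemma [19] states that $\mathbb E|\pi_k(w)-1|\to0$ when $C>I(U;X_k)$. Given $U(w)$, the $\pi_k(w)$ are independent with mean one. Reweighting the probability law by $\prod_k\pi_k(w)$ thus changes it by $o(1)$ in total variation.

Under the new law, $U(w)$ and the selected codewords follow $p$, and the other codewords remain independent Gaussians. Power violations have vanishing probability and may be ignored. The true value passes all tests with probability tending to one, by the law of large numbers.

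*Wrong values.* Fix $w'\ne w$. Given the codebooks, the probability that all $\pi_k(w')\ge1/2$ and that $w'$ selects a specified tuple $x'$ is at most

$$2^{n+1}e^{-N(n+1)C}\,p(x')\Big/\prod_k p(x'_k).$$

Sum over the tuples whose indices agree with the true ones exactly on $S_0$, and average over the unselected codewords. The probability that $w'$ has this pattern and passes the last two tests is at most

$$2^{n+1}e^{-N|S_0|C}\,\mathbb E\int\frac{p(X_{S_0},x'')}{\prod_{k\in S_0}p(X_k)}\,\mathbf 1\{\imath_S((X_{S_0},x''),Y)\ge\mu_S-\epsilon\}\,dx'' .$$

Bound the indicator by $e^{N(\imath_S-\mu_S+\epsilon)}$. The integral is then at most $e^{-N(\mu_S-\epsilon)}$. Including the hash, a union bound over $w'$ and $S$ gives at most $2^{2n+1}e^{-N\epsilon}$.

The error probability therefore vanishes in every state, and hence on average over states. Finally, fix a good realization of the common codewords and hashes, and let $\epsilon\to0$.

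# Appendix B

## Proof of Lemma 2

The increment $\varphi(s+1)-\varphi(s)$ is the entropy of a new cache given its label, $K$ and $\mathbf Z_s$. It is nonnegative and nonincreasing in $s$. Also $\varphi(0)\ge0$, since $K$ contains the revealed contents. So $\varphi$ is nonnegative and concave.

An up step decreases $\Phi$ by

$$\Big(\frac1s-\frac1{s+1}\Big)\big[(s+1)\varphi(s)-s\varphi(s+1)\big].$$

The bracket is the intercept at zero of the chord of $\varphi$ over $[s,s+1]$. By concavity, it is at least $\varphi(0)$. For $s\ge2r$, it is also at least the intercept $2\varphi(r)-\varphi(2r)$ of the chord over $[r,2r]$.

After a random step, the expected potential is at most $(\varphi(s-1)+\varphi(s+1))/(2s)\le\Phi$.

Revealing $W_i$ changes $\varphi(s)$ by $H(W_i|K,\mathbf Z_s)-L=-I(W_i;K,\mathbf Z_s)$. The last claim is the chain rule.

# Appendix C

## Proof of Lemma 3

Here and below we use the Gaussian maximum entropy bound. Suppose that $V$ is a function of $(W,K')$ and can be estimated from $K'$ with mean squared error at most $v$ per symbol. For independent $\eta\sim\mathcal{CN}(0,\mathbf I)$,

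$$I(W;V+\sqrt\alpha\,\eta\mid K')\le\log(1+v/\alpha). \tag{C.1}$$

If $v$ depends on the slot, the right side is averaged over slots.

*Construction.* Take two groups of $r$ new users, with caches $Z^{(1)},Z^{(2)}$ and combined labels $\mathbf J'$. For any output $O$ of a channel with input $(W,\mathbf J')$, put

$$a(O)=I(W;O|K,\mathbf J'),\qquad e(O)=\sum_{l=1}^2I(W;O|K,\mathbf J',Z^{(l)}).$$

Conditionally on $(K,\mathbf J')$, we have

$$I(Z^{(1)};O)+I(Z^{(2)};O)\le I(Z^{(1)},Z^{(2)};O)+I(Z^{(1)};Z^{(2)}).$$

The left side equals $2a-e$. The terms on the right are at most $a$ and $2\varphi(r)-\varphi(2r)$, respectively. Therefore

$$a(O)-e(O)\le2\varphi(r)-\varphi(2r). \tag{C.2}$$

The quantity $a-2e$ is bounded above and is zero for constant $O$. Choose $O^*$ for which it is nonnegative and within $10^{-3}$ of its supremum. Put $T=(\mathbf J',O^*)$. Since $e(O^*)\le a(O^*)/2$, (C.2) gives (4).

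For any separately generated $O$, compare $(O^*,O)$ with $O^*$. The chain rule gives

$$I(W;O|K,T)\le2\sum_{l=1}^2I(W;O|K,T,Z^{(l)})+10^{-3}. \tag{C.3}$$

*Placing the two groups among the neighbors.* Fix $i$, $\sigma$ and $S$. Split the neighbors outside $S$ into two sets by fair coins, and let $G^{(l)}$ be the sum of the gains in set $l$. From set $l$, make $r$ independent draws with probabilities $g_k/G^{(l)}$. Make no draws if $G^{(l)}=0$. Let $\xi$ record the coins and draws.

Give the distinct neighbors drawn from set $l$ distinct labels from group $l$. Give new labels to everyone else, including the users in $S_0=S\cup\{0\}$. For every $\xi$, the resulting labels $\mathbf J$ are i.i.d. uniform. Thus $(W,\mathbf J)$ has its true law and is independent of $\xi$. Write $\Omega=(\xi,\mathbf J)$.

Let $V=\sum_{k\notin S}g_kX_k$. From $(\Omega,Z^{(l)})$ one can compute

$$\hat V_l=\frac{2G^{(l)}}r\sum_{\text{draws }k\text{ from set }l}X_k .$$

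Given the codewords and the coins, the mean of $\hat V_l$ is $V+\sum_{k\notin S}\pm g_kX_k$, where the signs are the coins. Its variance per symbol is at most $4(G^{(l)})^2/r$. Since $\mathbb E[4(G^{(l)})^2]=G_S^2+\Sigma_S$, the mean squared error per symbol is at most

$$v=2\Sigma_S+G_S^2/r .$$

*The bound.* Suppose $v>0$, and apply (C.3) to $O=(\Omega,V+\sqrt{3v}\,\eta')$. Given $\mathbf J'$, the variable $\Omega$ is independent of $(W,K,T)$. So (C.1) gives

$$I(W;O|K,T)\le4\log(4/3)+10^{-3}<\log3.17 .$$

By (C.1) again, $I(W;V+\eta|K,T,O)\le\log(1+3v)$. Hence

$$I(W;V+\eta|K,T,\Omega)\le\log[3.17(1+3v)]. \tag{C.4}$$

This also holds trivially when $v=0$. Conditioning further on $Z_{S_0}$, a function of $(W,\Omega)$, cannot increase the left side.

The output $Y$ is determined by $(\Omega,Z_{S_0},V+\eta)$. Moreover, the labels in $S_0$ are new, so

$$I(W_i;K,T,\Omega,Z_{S_0})=I(W_i;K,T,\mathbf Z_{|S|+1}).$$

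The chain rule and (C.4) now give (5).

# Appendix D

## Proof of Proposition 1

Ignore contents with $w_i=0$. Put $\bar s_i=1/w_i\ge1$, $b_i=zw_i$ and $\rho_i=1-e^{-b_i}$. Then

$$1/\rho_i\le1+\bar s_i/z. \tag{D.1}$$

Define a probability law $\mu_i$ by $\mu_i(s)=s\nu_i(s)$, with the remaining mass at $s=\infty$. Under $\mu_i$, the mean of $1/s$ is $w_i$.

As in Skorokhod's embedding, write $\mu_i$ as a mixture of laws on at most two points $s^-\le\bar s_i\le s^+$, each with the same mean of $1/s$. Draw one component independently for each content. Its mass $p$ at $s^-$ satisfies $p\le s^-/\bar s_i$.

We start at level one with no side information and run a walk. Content $i$ will be revealed at a stopping time at which the level has law $\mu_i$, where level $\infty$ means never.

Under random steps, $1/s$ is a martingale away from level one, and the walk is almost surely unbounded. Started at $r\in[s^-,s^+]$, with $s^-<s^+$, it therefore reaches $s^-$ before $s^+$ with probability

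$$\frac{1/r-1/s^+}{1/s^--1/s^+}. \tag{D.2}$$

*1) Case (a).* Let $U_i=\mathbb E[x_i(J,Z)|W]$ and $T_i=U_i+\sqrt{\rho_i}\,\eta_i$, with new Gaussian noise $\eta_i$. Given $W$, the differences $X_k-U_i$ are independent and centered.

Estimate the noiseless received signal by $\sum_{k\in S}g_kX_k+G_ST_i$. In each slot, the error per symbol is at most $\Sigma_S+\rho_i|G_S|^2$. By (C.1),

$$I_i(\sigma)\le I(W_i;T_i,\mathbf Z_{|S|+1})+\Lambda_\sigma(S,b_i).$$

Once $T_i$ is part of $K$, revealing $W_i$ at level $s$ thus lowers $\Phi$ by at least $\Delta_i(s,b_i)/s$.

Next, estimate $U_i$ from $r$ new users by $(r+\sqrt r)^{-1}\sum_{k=1}^rX_k$. The error per symbol is

$$\frac{r\,\mathbb E\|U_i\|^2+r\,\mathbb E\|X_1-U_i\|^2}{N(r+\sqrt r)^2}\le\frac1{(1+\sqrt r)^2}.$$

If $r\ge\lfloor\bar s_i\rfloor$, then $(1+\sqrt r)^2\ge\bar s_i+1$. By (C.1) and (D.1), adding $T_i$ at such a level raises $\Phi$ by at most $\log(1+1/z)/r=\delta/r$.

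Choose $r_i\in\{\lfloor\bar s_i\rfloor,\lceil\bar s_i\rceil\}$ independently at random, with $\mathbb E[1/r_i]=w_i$. Use random steps only. Add $T_i$ at the first visit to $r_i$. From that time on, reveal $W_i$ as soon as the level lies in $\{s^-,s^+\}$.

By (D.2), the level at revelation has law $\mu_i$. The expected decrease due to content $i$ is at least $\sum_s\nu_i(s)\Delta_i(s,b_i)$, and the expected increase is at most $\delta w_i$. Apply Lemma 2 over finitely many steps, use $\Phi\ge0$, and let the number of steps grow. Monotone convergence gives (6).

*2) Case (b).* Take an up step to level two. Then, for $r=1,6,36,\dots$ in turn, perform the following round.

1. Take up steps from $2r$ to $6r$.
2. Among these steps, select one at which $2\varphi(r)-\varphi(2r)$ was smallest, and call that value $\iota$. Apply Lemma 3 to the side information $K^*$ held at that step, and add the resulting $T$.
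3. Take random steps until level $12r$ is reached.

The up steps lower $\Phi$ by at least $\iota\big(\frac1{2r}-\frac1{6r}\big)=\iota/(3r)$, even if contents are revealed between them. The current $K$ includes $K^*$, and $T$ is conditionally independent of $(K,\mathbf Z_{6r})$ given $W$. Hence

$$I(W;T|K,\mathbf Z_{6r})\le I(W;T|K^*)\le2\iota .$$

Adding $T$ raises $\Phi$ by at most $\iota/(3r)$, so the up steps pay for it.

Suppose that $12r\le\bar s_i<72r$. Make content $i$ eligible for revelation right after $T$ is added in round $r$. By (D.1), $1/r\le73\rho_i$. Since $3.17\cdot219<700$, (5) shows that at all later times

$$I(W_i;K,\mathbf Z_s)\ge(\Delta_i(s,b_i)-\delta)^+ . \tag{D.3}$$

If $\bar s_i<12$, make content $i$ eligible from the start. In this case (D.3) follows directly from (C.1), because $\log(1+G_S^2)\le\Lambda_\sigma(S,b_i)+\log13$.

After content $i$ becomes eligible, the walk visits $s^-$ no later than $s^+$ with probability at least $p$. Indeed, this probability is one unless $s^-$ lies below the starting level $6r$. In that case $s^+\ge12r$, and (D.2) bounds the probability from below by

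$$\frac{1/(6r)-1/(12r)}{1/s^--1/(12r)}\ge\frac{s^-}{12r}\ge\frac{s^-}{\bar s_i}\ge p .$$

At the first such visit, toss an independent coin so that $W_i$ is revealed there with total probability exactly $p$. Otherwise reveal it on reaching $s^+$. The level at revelation again has law $\mu_i$. Lemma 2 and (D.3) give, as before,

$$\sum_i\sum_s\nu_i(s)(\Delta_i(s,b_i)-\delta)^+\le M,$$

which implies (6).

# Appendix E

## Proof of Theorem 1

The upper bounds follow from Lemma 1.

For the lower bounds, consider weights $y_i(\sigma,S)\ge0$ with $\sum_Sy_i(\sigma,S)\le1$. Require them to vanish outside some set of states on which $n$ and the gains are bounded. Define

$$\mathcal L(c,b;y)=\sum_if_i\,\mathbb E\sum_Sy_i(\sigma,S)\big[L-(|S|+1)c_i-\Lambda_\sigma(S,b_i)\big].$$

The objective of **P1** equals $\sup_y\mathcal L$. The function $\mathcal L$ is linear in $y$, and it is convex and continuous on the compact convex set of feasible $(c,b)$. Under these conditions the minimax theorem [20] gives

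$$D_Q=\sup_y\min_{c,b}\mathcal L .$$

It suffices to find, for each $y$, a feasible $(c,b)$ such that every scheme has limiting load at least $\mathcal L(c,b;y)-z-\delta$.

Put $q_i=\mathbb E\sum_Sy_i\le1$ and $a_i=\mathbb E\sum_S(|S|+1)y_i$. We may assume that some $q_i>0$. Define

$$\theta=\max\Big\{\max_if_ia_i,\ \frac zM\sum_if_iq_i\Big\},\qquad \nu_i(s)=\frac{f_i}\theta\,\mathbb E\sum_{|S|+1=s}y_i .$$

These measures satisfy the hypothesis of Proposition 1, with $w_i=f_iq_i/\theta$.

Set $b_i=zw_i$, so that $\sum_ib_i\le M$. If memory remains, then $\theta=f_ja_j$ for some $j$, and we assign the remainder to $c_j$. All other $c_i$ are zero. In either case,

$$\sum_if_ia_ic_i=\theta M-z\sum_if_iq_i .$$

Now (2), the definition of $\Delta_i$, and (6) give

$$\begin{aligned}\bar D+o(1)&\ge\sum_if_i\,\mathbb E\sum_Sy_i\,[L-I_i(\sigma)]\\&\ge\sum_if_i\,\mathbb E\sum_Sy_i\,[L-\Lambda_\sigma(S,b_i)]-\theta M-\delta\sum_if_iq_i\\&=\mathcal L(c,b;y)-(z+\delta)\sum_if_iq_i .\end{aligned}$$

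Finally, $\sum_if_iq_i\le1$, $\ 3/5+\log(8/3)<1.59$, and $1+\log700<7.56$.

# Appendix F

## Proof of Lemma 4

Given $K$, the endpoint $Y(u)$ is a sufficient statistic for the path up to time $u$. Put

$$a(u)=I(W;Y(u)|K),\qquad \hat V_u=\mathbb E[V|K,Y(u)],\qquad e(u)=\tfrac1N\mathbb E\|V-\hat V_u\|^2 .$$

We use three standard facts.

- Duncan's identity states that $a(u)=\int_0^ue$ [21].
- The innovations process $\tilde B(u)=Y(u)-\int_0^u\hat V_v\,dv$ is a Brownian motion independent of $K$ [21].
- The conditional entropy power inequality [22], applied to $Y(1)$ plus noise of variance $1/u-1$, gives $\exp(a(u))/u\ge\exp(a(1))+1/u-1$.

The third fact implies $a(u)\ge\log(1+uQ)$. Choose $t'\le t$ with $a(t')=\log(1+tQ)$. On $[0,t]$, let $\tilde e=e\,\mathbf 1_{[0,t']}$ and $e_0(u)=Q/(1+uQ)$.

Then $\int_0^u\tilde e\ge\int_0^ue_0$ for all $u\le t$, with equality at $t$. Since $e_0$ decreases, integration by parts gives $\int_0^t\tilde e\,e_0\ge\int_0^te_0^2$. By the Cauchy–Schwarz inequality,

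$$\|\tilde e\|_2\ge\|e_0\|_2=Q\sqrt{t/(1+tQ)} .$$

Set $\Gamma=\|\tilde e\|_2^{-1}\int_0^{t'}e\,d\tilde B$. This vector is standard Gaussian and independent of $K$. It depends on the path only up to $t'$, so $I(W;\Gamma|K)\le a(t')$. Finally, $d\tilde B=(V-\hat V_u)\,du+dB$ gives $\mathbb E[V^*\Gamma]=N\|\tilde e\|_2$.

# Appendix G

## Proof of Theorem 2

The ratio $\Pi(\rho)/\rho$ is decreasing, and the hypothesis on $P$ gives $\Pi(\bar\rho)\ge n\bar\rho$. Hence

$$\Pi(\rho)\ge n\rho\qquad\text{for }0\le\rho\le\bar\rho. \tag{G.1}$$

*1) Achievability.* For $|S|=k$, the argument of the logarithm in (3) is

$$e^b\,[1+k\rho+(n-k)\Pi(\rho)/n].$$

This is affine in $k$, so the minimum in (3) occurs at $k=0$ or $k=n$. With $C=c+b$, the rate is

$$\min\{C+A(\rho),\ mC-\Theta(\rho)\}.$$

Thus $C=\kappa(R)$ supports rate $R$, provided that the minimizing $\rho$ has $b\le C$. This is clear if $\rho=0$.

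If $\rho>0$, then $R-A\ge(R+\Theta)/m$, since otherwise a smaller $\rho$ would be better. So $C=R-A$ and $nC\ge A+\Theta$. By (G.1), $A+\Theta\ge nb$, as required.

*2) Converse.* By (2), it suffices to prove $\sum_i\kappa(I_i)\le M$ for every uncoordinated scheme.

The function $A$ is concave and $\Theta$ is convex. The minimax theorem therefore gives

$$\kappa(R)=\max_{0\le\beta\le1/m}\ \min_{0\le\rho\le\bar\rho}\big[(1-n\beta)R-(1-m\beta)A(\rho)+\beta\Theta(\rho)\big]. \tag{G.2}$$

Let $\beta_i$ attain the maximum for $R=I_i$. Renumber the contents so that $\beta_1\le\dots\le\beta_F$.

Put $X_{k,i}=x_i(J_k,Z_k)$ and $V_i=\sqrt P\sum_{k=0}^nX_{k,i}$. The sum includes the requester, which can subtract its own term. Let $\mathbf Y_i$ be the path of Lemma 4 for $V_i$, using independent Brownian motions. This construction is symmetric in the $m$ users.

Put $K_0=\mathbf J$, $K_i=(K_{i-1},W_i,\mathbf Y_i)$ and $Z=(Z_0,\dots,Z_n)$. Define

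$$\ell_i=I(W;K_i|K_{i-1}),\qquad u_i=I(Z_0;K_i|K_{i-1}),\qquad v_i=I(Z;K_i|K_{i-1}).$$

Then

$$\sum_{i\le j}\ell_i\ge jL\quad\text{for all }j,\qquad\sum_iu_i\le M. \tag{G.3}$$

With $d_i=L-I_i$, we have $H(W_i|K_{i-1},Z_0,\mathbf Y_i)\le d_i$. Also, $(\mathbf J,Z)$ determines $V_i$. The chain rule gives

$$\ell_i-d_i\le v_i,\qquad \ell_i-d_i\le u_i+I(W;\mathbf Y_i|K_{i-1},Z_0). \tag{G.4}$$

*Applying Lemma 4.* Let $Q(\rho)=mP(1+n\rho)$, so that $Q-Q^2/(m^2P)=\Pi$. By (C.1), there is $\tilde\rho_i\in[-1/n,1]$ with

$$I(W;\mathbf Y_i|K_{i-1})=\log(1+Q(\tilde\rho_i)).$$

For $-1/n<\rho\le\tilde\rho_i$ and $0<t\le1$, take $\Gamma$ from Lemma 4 with $K=K_{i-1}$ and $Q=Q(\rho)$.

Let $r_k=\operatorname{Re}\mathbb E[X_{k,i}^*\Gamma]/N$. Since $\mathbb E\|\Gamma-r_kX_{k,i}\|^2\le N(1-r_k^2)$, we have $I(X_{k,i};\Gamma)\ge-\log(1-r_k^2)$. Lemma 4 bounds $\sqrt P\sum_kr_k$ from below, so convexity yields

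$$\frac1m\sum_{k=0}^nI(X_{k,i};\Gamma)\ge\log\frac{1+tQ(\rho)}{1+t\Pi(\rho)}. \tag{G.5}$$

Let $\rho_i$ be the point of $[0,\bar\rho]$ nearest to $\tilde\rho_i$. We use (G.5) twice.

*The channel bound.* Take $\rho=\tilde\rho_i$ and $t=1$. Since $\Gamma$ is independent of $K_{i-1}$, we have $I(Z_k;\mathbf Y_i|K_{i-1})\ge I(X_{k,i};\Gamma)$. By symmetry and (G.5),

$$I(W;\mathbf Y_i|K_{i-1},Z_0)\le A(\tilde\rho_i)\le A(\rho_i). \tag{G.6}$$

The last step holds because $\Pi$ is a concave parabola with maximum at $\bar\rho$. If $\tilde\rho_i=-1/n$, (G.6) is trivial.

*The dependence bound.* If $\rho_i>0$, take $\rho=\rho_i$ and $t=n\rho_i/\Pi(\rho_i)$, which is at most one by (G.1). This is the choice of auxiliary noise made in [7], [8], following Ozarow. It gives

$$1+t\Pi=1+n\rho_i,\qquad 1+tQ=\frac{1+n\rho_i}{1-\rho_i}.$$

The resulting vector $\Gamma_i$ therefore satisfies

$$\sum_kI(X_{k,i};\Gamma_i)-I(W;\Gamma_i|K_{i-1})\ge\Theta(\rho_i). \tag{G.7}$$

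If $\rho_i=0$, a constant $\Gamma_i$ satisfies (G.7).

Fix $j$ and let $\boldsymbol\Gamma=(\Gamma_j,\dots,\Gamma_F)$. Since $K_F$ determines all caches,

$$\begin{aligned}\sum_{i\ge j}(mu_i-v_i)&=\sum_kH(Z_k|K_{j-1})-H(Z|K_{j-1})\\&\ge\sum_kI(Z_k;\boldsymbol\Gamma|K_{j-1})-I(Z;\boldsymbol\Gamma|K_{j-1}).\end{aligned}$$

Each $\Gamma_i$ is independent of $K_{i-1}$, which determines $K_{j-1},\Gamma_j,\dots,\Gamma_{i-1}$. Expand both mutual informations by the chain rule. The $i$-th term of the first is at least $I(X_{k,i};\Gamma_i)$, and the $i$-th term of the second is at most $I(W;\Gamma_i|K_{i-1})$. Thus (G.7) gives

$$\sum_{i\ge j}\big(mu_i-v_i-\Theta(\rho_i)\big)\ge0\qquad\text{for all }j. \tag{G.8}$$

*Summation.* The weights $1-n\beta_i$ are nonnegative and nonincreasing, and the weights $\beta_i$ are nonnegative and nondecreasing. Summing (G.3) and (G.8) by parts, and using (G.4) and (G.6), we obtain

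$$\begin{aligned}\sum_i(1-n\beta_i)I_i&\le\sum_i(1-n\beta_i)(\ell_i-d_i)\\&\le\sum_i\big[(1-m\beta_i)(u_i+A(\rho_i))+\beta_iv_i\big]\\&\le M+\sum_i\big[(1-m\beta_i)A(\rho_i)-\beta_i\Theta(\rho_i)\big].\end{aligned}$$

By (G.2), this implies $\sum_i\kappa(I_i)\le M$.
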